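# Transposable N:M Masks in Linear Time: A Provable Method with Vanishing Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A transposable $N{:}M$ mask prunes at least $N$ weights in each row and each column of an $M\times M$ block, so that sparse hardware can serve both passes of training. Hubara et al. proved that a greedy rule, running in $O(M^2\log M)$ time, prunes at most twice the optimal $\ell_1$ weight. Matching and flow algorithms do better, but their known running times are superlinear once the error has to tend to zero. We give a Las Vegas algorithm with expected running time $O(M^2)$ and approximation ratio $1+2^{-(\log M)^{1/12}}$. The running time is optimal, and the error is asymptotically smaller than every inverse power of $\log M$. The result holds for all $N$ and all weights, and the same mask is near-optimal for both the pruned and the retained weight.

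## 1 Introduction

Fine-grained sparsity speeds up a matrix product when the zeros follow a pattern that the hardware supports. Training multiplies by a weight matrix and by its transpose, so the pattern is needed along rows and columns at once. Hubara et al. [1] introduced transposable masks for this purpose. Since masks are recomputed during training, they sought an algorithm with running time close to the block size $M^2$, and proved that a greedy algorithm is a 2-approximation.

General graph algorithms improve on the factor 2 in two ways. Huang and Pettie [2] reach $1+\varepsilon$ in time that is linear only for fixed $\varepsilon$. Modern flow algorithms [3, 5] reach the optimum, with a polylogarithmic overhead. We answer two questions that these results leave open.

1. **Can the error vanish while the time stays linear?** We reach error $2^{-(\log M)^{1/12}}$ in $O(M^2)$ expected time (Theorem 1). At this accuracy, the bound of [2] exceeds $M^2$ by more than any power of $\log M$.
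2. **Must the time grow polynomially in $1/\varepsilon$ to avoid the overhead of a flow solver?** We show that $O(\varepsilon^{-1}\log\varepsilon^{-1})$ rounds of dual updates suffice, and that a barrier makes these updates so stable that an average weight is examined only polylogarithmically many times in $1/\varepsilon$ (Lemmas 3 and 4).

| Method | Ratio | Time |
|---|---|---|
| Greedy [1] | $2$ | $O(M^2\log M)$ |
| Scaling [2] | $1+\varepsilon$ | $O(M^2\varepsilon^{-1}\log\varepsilon^{-1})$ |
| Min-cost flow [3, 5] | $1$, for polynomially bounded integers | $M^2\log^{O(1)}M$, randomized |
| **This paper** | $1+2^{-(\log M)^{1/12}}$ | $O(M^2)$, expected |

## 2 Related work

**Transposable masks.** Besides the greedy algorithm, [1] gave an exact min-cost flow formulation. Hu et al. [6] solve the 2:4 case by enumeration. TSENOR [7] handles larger blocks on GPUs through entropy regularization and rounding.

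**Matching and flow.** The pruned entries form an $N$-edge cover of $K_{M,M}$, and the retained entries form an $(M-N)$-matching. The closest earlier result is [2], which approximates both problems. For ordinary weighted matching on $m$ edges, Duan and Pettie [8] take $O(m\varepsilon^{-1}\log\varepsilon^{-1})$ time, and Zheng and Henzinger [9] take $O(m/\varepsilon)$ in the bipartite case. Exact min-cost flow takes near-linear time on dense graphs [3] and almost-linear time on all graphs [4]. A recent preprint [5] gives near-linear time on all graphs. We call such a solver only on instances far smaller than the block.

**Techniques.** We build on several existing ideas.

- Solving a subproblem and adding violated constraints follows Clarkson [10]. Our count of rounds resembles Assadi's averaging argument [11].
- Lemma 1 adapts the known fact that a small acyclic flow in a simple graph uses few edges (see [12]).
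- Lazy maintenance of slacks along a barrier path is central to [3, 13], and [5] also exploits the error of tangent approximations. Where [3, 13] use expander decompositions, we use ball growing [14] on the real line.
- Processing short records by table lookup goes back to [15].

## 3 Computing transposable masks in linear time

**Problem formulation.** Let $1\le N<M$ and $m=M^2$. For an entry $e$ of the block, put $w_e=|W_e|$. A set $P$ of pruned entries is *feasible* if it meets each row and each column at least $N$ times. The greedy algorithm of [1] returns masks of this kind. Define

$$W^*=\min_{P\text{ feasible}}w(P),\qquad R^*=\sum_e w_e-W^*,\qquad \Gamma=\min\{W^*,R^*\}.$$

Thus $R^*$ is the largest weight that can be retained. Requiring exactly $N$ zeros can only raise $W^*$, so our guarantee also holds against that benchmark.

We use a word RAM with $\Theta(\log M)$-bit words and unit-cost random words. Arithmetic on input weights, and rounding to $O(\log M)$-bit integers, have unit cost. Logarithms are binary. Throughout, $M$ exceeds an absolute constant, since smaller blocks can be solved exactly in constant time.

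**Theorem 1.** *For $2^{-\sqrt{\log M}}\le\varepsilon\le1$, Algorithm 1 always returns a feasible $P$ with*

$$w(P)\le W^*+\varepsilon\min\{W^*,R^*\}.$$

*Its expected running time is*

$$O\!\left(M^2\Big(1+\frac{\log^{12}(1/\varepsilon)}{\log M}\Big)\right).$$

*In particular, for $\varepsilon=2^{-(\log M)^{1/12}}$ it prunes weight at most $(1+\varepsilon)W^*$ and retains weight at least $(1-\varepsilon)R^*$, in $O(M^2)$ expected time.*

The case $N=M-1$ gives the same guarantee for maximum-weight bipartite matching.

The time $O(M^2)$ is optimal. Take $N=M/2$ and fill each $2\times2$ tile with either permutation matrix. The zeros form the only feasible set of weight 0, so any finite ratio requires reading from every tile.

We now describe the algorithm. The proofs are in the supplementary material. Set

$$L=\big\lceil\max\{\log(1/\varepsilon),(\log M)^{1/12}\}\big\rceil+7,\qquad K=2^L,\qquad \eta=M^{1.6}.$$

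Then $K=M^{o(1)}$, while $K$ grows faster than every power of $\log M$.

**Rounding the weights.** By [2], a 2-approximate minimum-weight edge cover and a $\frac12$-approximate maximum-weight matching, with arbitrary degree bounds, can be found in $O(m)$ time. They give a number $U$ with $\Gamma\le U\le2\Gamma$. If $U=0$, that cover is optimal. Otherwise, rescale the weights so that $U=K^2M^3$.

Prune the *light* entries, those with $w_e\le KM$, and retain the entries with $w_e>U$. Call the remaining entries *edges*, and let $E$ be their set. Each row or column $v$ has a remaining demand $n_v\ge0$. A *cover* is a subset of $E$ that meets these demands.

The *class* $c_e$ of an edge is the power of two in $[2w_e,4w_e)$. Let $\omega_e=\lceil w_e\rceil+\xi_e$, where the $\xi_e$ are independent and uniform in $\{0,\dots,c_e/K-1\}$. Then

$$w_e\le\omega_e\le(1+4/K)w_e,\qquad c_e/4\le\omega_e\le c_e. \tag{1}$$

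Let $X^*$ be a cover of minimum $\omega$-weight, and put $\mathrm{OPT}=\omega(X^*)$.

**Reduction to min-cost flow.** Give each row and each column one *port* for every class that occurs in it. There are $O(M\log M)$ ports. Port $a$ has class $c_a$ and $d_a$ edges. An edge $e=(a,b)$ joins a row port $a$ to a column port $b$ of the same class.

The network has a node for each row, column and port, and a root $o$. Row $v$ supplies $n_v$ units, column $v$ demands $n_v$ units, and the root balances the total. The arcs are as follows.

- Each row has an arc to each of its ports, and each column port has an arc to its column. The arc at port $a$ has capacity $d_a$ and cost 0.
- Each edge $e=(a,b)$ is an arc $a\to b$ of capacity 1 and cost $\omega_e$.
- Each row port $a$ and column port $b$ have uncapacitated arcs $a\to o$ and $o\to b$, of costs $c_a$ and $c_b$. The opposite arcs are uncapacitated and free.

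A cover gives a flow of the same cost, using the free root arcs for its surplus. Conversely, an integral flow gives a cover of no greater cost. Take the edges that carry flow. If a port $a$ has $k$ fewer of them than the flow on its row or column arc, add $k$ more of its edges. The root arcs have already paid $kc_a$ for these.

Given node potentials $\pi$ with $\pi_o=0$, the reduced cost of an arc is $\text{cost}-\pi_{\rm tail}+\pi_{\rm head}$. Define *prices* by $z_a=\pi_a$ on row ports and $z_b=-\pi_b$ on column ports. The root arcs confine optimal prices to the box $Q=\prod_a[0,c_a]$. An edge has reduced cost $r_e(z)=\omega_e-z_a-z_b$.

**Guessing most of the mask.** Let $p$ be the power of two in $[M^{-0.05},2M^{-0.05})$. Put each edge in a sample $S$ independently with probability $p$. Solve the network in which the edges of $S$ have capacity $1/p$ and all other edges are deleted. Let $\hat\pi$ be integral optimal potentials, with prices $\hat z$. Our guess is

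$$\hat X=\{e\in E:r_e(\hat z)<0\},\qquad \hat x=\mathbf 1_{\hat X}.$$

Let $\hat f$ equal $\hat x$ on the edges and equal the sample's optimal flow on all other arcs. Let $\Delta$ be the total absolute violation of flow conservation by $\hat f$. We check in $O(m)$ time that

$$|S|\le p(m+\eta),\qquad |\{e:r_e(\hat z)=0\}|\le2\eta,\qquad \Delta\le7\eta. \tag{2}$$

For $H\subseteq E$, let $\mathcal N_H$ be the original network with the flow on $E\setminus H$ frozen at $\hat x$. The root arcs make it feasible. Its optimal cost $\operatorname{Val}(H)$ is nonincreasing in $H$, and $\operatorname{Val}(E)=\mathrm{OPT}$. By linear programming duality, $\operatorname{Val}(H)=\max_{z\in Q}g_H(z)$, where

$$g_H(z)=g_0(z)+\sum_{e\in H}\min\{0,r_e(z)\}+\sum_{e\in E\setminus H}\hat x_er_e(z),$$

$$g_0(z)=\min\Big\{\sum_a u_az_a:\ 0\le u_a\le d_a,\ \sum_{a\text{ at }v}u_a=n_v\text{ for all }v\Big\}.$$

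The function $g_H$ is concave in $z$ and pointwise nonincreasing in $H$.

**Lemma 1.** *If (2) holds, then for every $H$, every integral optimal flow of $\mathcal N_H$ differs from $\hat x$ on at most $D=\lceil M^{1.85}\rceil$ edges.*

The few wrong entries may still carry much of the weight, so we must locate those that matter. Define the *slack*

$$s_e(z)=(1-2\hat x_e)\,r_e(z)/c_e\in[-2,2].$$

An edge is *violated* if its slack is negative, meaning that the prices contradict the guess.

**Keeping the slacks stable.** Put $\rho=K^{-8}$, $A=8L+1$ and $J=4A^2$. Let $q=O(L^3)$ be the least power of two that is at least $80JL$. Let $B$ be the set of points

$$\beta_{k,i}=2^k(1+i/q),\qquad -8L\le k\le1,\quad 0\le i<q.$$

We use a piecewise linear version of the logarithmic barrier, evaluated on the sample:

$$\psi(s)=\sum_{k,i}\frac{(\beta_{k,i}-s)_+}{q2^k},\qquad \Psi(z)=\frac1{pm}\sum_{e\in S}\psi(s_e(z)).$$

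For $s\ge0$, each term of $\psi$ is at most $2/q$. For $s<0$, the terms with $k=-8L$ sum to at least $|s|/\rho$. Hence

$$0\le\psi(s)\le17L\quad(s\ge0),\qquad |s|/\rho\le\psi(s)\le M^{o(1)}\quad(-2\le s<0). \tag{3}$$

> **Algorithm 1.**
>
> 1. Round the weights, draw $S$, and compute $\hat X$. Restart if (2) fails.
> 2. Let $H_1$ consist of $S$, the $2D$ heaviest edges of $\hat X$, and the $2D$ heaviest edges of $E\setminus\hat X$, measured by $\omega$. If a set has fewer edges, take all of them.
> 3. Run phases $j=0,\dots,L$ of $K$ rounds each, with $\lambda_j=2^{-j}U/(18L)$. Number the rounds $t=1,\dots,T$, where $T=(L+1)K$. In round $t$:
>    - Find an integral maximizer $z^t$ of $g_{H_t}-\lambda_j\Psi$ on $Q$.
>    - Find a set $V_t\subseteq E\setminus H_t$ that contains every edge of $E\setminus H_t$ violated at $z^t$, and only edges with $s_e(z^t)<5\rho$.
>    - Set $H_{t+1}=H_t\cup V_t$.
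> 4. Solve $\mathcal N_{H_{T+1}}$. Return the resulting cover together with the light entries.
>
> An attempt is restarted if it exceeds $Cm(1+L^{12}/\log M)$ steps, for a large constant $C$.

**Lemma 2.** *If (2) holds, the current set $H$ satisfies $\operatorname{Val}(H)\le\mathrm{OPT}+33\cdot2^{-j}U$ at the end of phase $j$.*

Finding each $V_t$ by reading all edges would cost $Tm$ in total. The next two lemmas avoid this. Define the *level* $\ell(s)=|\{\beta\in B:\beta\le s\}|$, and let

$$\nu(t,t')=\big|\{e\in E:|\ell(s_e(z^t))-\ell(s_e(z^{t'}))|\ge3\}\big|.$$

Appendix A.1 defines an event $\mathcal G$, of probability $1-o(1)$, that implies (2).

**Lemma 3.** *On $\mathcal G$, we have $|V_t|=O(m/K^3)$ for all $t$. Moreover, $\sum\nu(t,t')=O(L^8m)$ over any family of intervals $[t,t']\subseteq[1,T]$ with disjoint interiors.*

**Lemma 4.** *There is a deterministic data structure that always produces valid sets $V_t$. On $\mathcal G$, its total running time is $O(m+mL^{12}/\log M)$.*

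## 4 Conclusions

We replaced the factor 2 of [1] by $1+2^{-(\log M)^{1/12}}$ and reduced the running time from $O(M^2\log M)$ to the optimal $O(M^2)$. A sample determines most of the mask, and a barrier makes the remaining entries cheap to find.

The result is asymptotic, and we claim no speed-up at hardware sizes such as $M=8$. Unlike the greedy algorithm, ours uses randomness and word-level operations. We do not obtain an exact optimum in linear time, and a row or column may receive more than $N$ zeros.

## A Supplementary Material

### A.1 The event $\mathcal G$

The box $Q$ has $\exp(O(M\log^2M))$ integer points. The event $\mathcal G$ consists of two statements.

**(G1)** *For every integral $z\in Q$, at most $2\eta$ edges have $r_e(z)=0$, and at most $4m/K^3$ edges have $|r_e(z)|\le c_e/K^4$.*

Each $\omega_e$ is uniform on $c_e/K\ge M$ consecutive integers. For fixed $z$ and $e$, the two conditions therefore have probability at most $1/M$ and $3/K^3$. By Hoeffding's inequality, a count exceeds its mean by $\eta$ with probability at most $\exp(-2M^{1.2})$. A union bound shows that (G1) has probability $1-o(1)$.

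**(G2)** *The inequality*

$$\Big|\sum_{e\in E}F(e)-p^{-1}\sum_{e\in S}F(e)\Big|\le\eta$$

*holds for each of the following functions $F$ of $e=(a,b)$:*

$$1,\qquad \mathbf 1[r_e(\hat z)=0],\qquad (\chi_a+\chi_b)\hat x_e,\qquad \psi(s_e(z)),\qquad \mathbf 1\big[|\ell(s_e(z))-\ell(s_e(z'))|\ge3\big].$$

*Here $\hat z,z,z'$ range over all integer points of $Q$, with $\hat x$ and $s_e$ defined from $\hat z$, and $\chi$ ranges over all $\pm1$ vectors on the ports.*

Given $\omega$, this family does not depend on $S$. It has $\exp(O(M\log^2M))$ members, each bounded by $M^{o(1)}$. By Hoeffding's inequality, one member fails with probability at most $2\exp(-\eta^2p^2/M^{2+o(1)})=\exp(-M^{1.1-o(1)})$. So (G2) also has probability $1-o(1)$. Both statements cover all integral prices, so they apply to the prices that the algorithm chooses adaptively.

We check that $\mathcal G$ implies (2). The first two inequalities are immediate. For the third, a suitable choice of $\chi$ shows that the port degrees of $\hat x$ and of $p^{-1}\hat x|_S$ differ by at most $\eta$ in $\ell_1$. By complementary slackness, the sample's optimal flow on $e\in S$ equals $\hat x_e/p$ unless $r_e(\hat z)=0$. At most $3p\eta$ sampled edges are exceptions, and each changes two degrees by at most $1/p$. Hence $\Delta\le7\eta$.

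### A.2 Proof of Lemma 1

Let $f$ be an integral optimal flow of $\mathcal N_H$, let $\pi$ be optimal potentials, and put $h=\pi-\hat\pi$. By construction, $\hat f$ satisfies complementary slackness with $\hat\pi$ on every arc. The flows $f$ and $\hat f$ agree on frozen arcs.

Suppose $f>\hat f$ on an arc. Its reduced cost is then at most 0 under $\pi$ and at least 0 under $\hat\pi$, so $h_{\rm tail}\ge h_{\rm head}$. Likewise, $f<\hat f$ implies $h_{\rm tail}\le h_{\rm head}$. In either case, equality forces reduced cost 0 under $\hat\pi$.

Consider a node set $\{h>\theta\}$ or $\{h\ge\theta\}$. By the previous paragraph, the net outflow of $f-\hat f$ from it equals the sum of $|f-\hat f|$ over the crossing arcs. This net outflow is at most $\Delta$. So at most $7\eta$ edges with $f_e\ne\hat x_e$ cross such a cut.

Sort the ports by $h$, and take both cuts at the value of every $\lceil M^{0.8}\rceil$-th port. These are $O(M^{0.2}\log M)$ cuts. A differing edge that crosses none of them is of one of two kinds.

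- Its ends have equal $h$. Then $r_e(\hat z)=0$, which holds for at most $2\eta$ edges.
- Its ends lie in the same open interval determined by the chosen values. Each interval holds at most $M^{0.8}$ ports, and two ports share at most one edge. There are $O(M^{1.8}\log M)$ such edges.

The total is $O(M^{1.8}\log M)\le D$. ∎

### A.3 Proof of Lemma 2

Let $P^*$ be an optimal feasible set. Every entry has $w_e\le R^*$, because $N<M$. So if $w_e>U$, then $\Gamma=W^*<w_e$, and $e\notin P^*$. It follows that $P_0=P^*\cap E$ is a cover.

By (1), $\omega(X^*)\le\omega(P_0)\le2W^*$. Also $\omega(E\setminus X^*)\le2R^*$, since a feasible mask retains $E\setminus X^*$. Thus

$$\min\{\omega(X^*),\,\omega(E\setminus X^*)\}\le2U. \tag{4}$$

**The frozen mistakes have small weight.** Put $Z=(X^*\triangle\hat X)\setminus H_1$. Lemma 1 with $H=E$ gives $|X^*\triangle\hat X|\le D$.

The set $Z\cap\hat X$ lies in $E\setminus X^*$ and has at most $D$ edges. If it is nonempty, at least $D$ of the $2D$ heaviest edges of $\hat X$ belong to $X^*$, and each of these is at least as heavy as every edge of $Z\cap\hat X$. So $\omega(Z\cap\hat X)$ is at most both quantities in (4). Passing to complements gives the same bound for $Z\setminus\hat X$. By (1),

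$$\sum_{e\in Z}2c_e\le8\,\omega(Z)\le32U. \tag{5}$$

**Only violated mistakes inflate the dual.** Let $x^*=\mathbf 1_{X^*}$. In the definition of $g_0$ we may choose $u_a\le\deg_{X^*}(a)$ for all $a$. Hence $g_0(z)+\sum_ex^*_er_e(z)\le\mathrm{OPT}$ on $Q$.

For $e\in H$ we have $\min\{0,r_e\}\le x_e^*r_e$. If $\hat x_e\ne x_e^*$, then $(\hat x_e-x_e^*)r_e=-c_es_e$. So for $H\supseteq H_1$ and $z\in Q$,

$$g_H(z)\le\mathrm{OPT}+\sum_{e\in Z\setminus H:\ s_e(z)<0}2c_e. \tag{6}$$

In particular, $\operatorname{Val}(H_1)\le\mathrm{OPT}+32U$.

**The barrier costs little.** For $H\supseteq H_1$, let $z^H$ be optimal prices of $\mathcal N_H$. Since $S\subseteq H$, an optimal flow differs from $\hat x$ on every sampled edge that is violated at $z^H$. By Lemma 1 there are at most $D$ such edges. Then (2) and (3) give

$$\Psi(z^H)\le17L(1+\eta/m)+\frac{D\,M^{o(1)}}{pm}\le18L. \tag{7}$$

Let $\Phi_t=g_{H_t}(z^t)-\lambda_j\Psi(z^t)$, where $j$ is the phase of round $t$. Comparing $z^t$ with $z^{H_t}$ gives

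$$\operatorname{Val}(H_t)-2^{-j}U\le\Phi_t\le g_{H_t}(z^t)\le\operatorname{Val}(H_t). \tag{8}$$

An edge is violated while outside $H_t$ in at most one round. By (5) and (6), one of the $K$ rounds of phase $j$ therefore has $g_{H_t}(z^t)\le\mathrm{OPT}+32U/K$. Since $K\ge2^j$, (8) gives $\operatorname{Val}(H_t)\le\mathrm{OPT}+33\cdot2^{-j}U$ for that round. Later rounds cannot increase the value. ∎

### A.4 Proof of Lemma 3

Since $z^{H_t}$ maximizes $g_{H_t}$, the optimality of $z^t$ and (7) give $\Psi(z^t)\le\Psi(z^{H_t})\le18L$. By (G2), $\sum_{e\in E}\psi(s_e(z^t))=O(Lm)$. An edge with slack below $-K^{-4}$ contributes at least $K^4$ to this sum, by (3). There are thus $O(Lm/K^4)$ such edges. By (G1), at most $4m/K^3$ edges have slack in $[-K^{-4},5\rho)$. This proves the bound on $|V_t|$.

Now let $t<t'$ lie in the same phase $j$, and restrict $g_{H_t}-\lambda_j\Psi$ to the segment from $z^t$ to $z^{t'}$. This is a sum of concave functions, and its one-sided derivative at $z^t$ is at most 0. Its total decrease is therefore at least the sum of the amounts by which the summands, at $z^{t'}$, fall below their one-sided tangents from $z^t$. Each of these amounts is nonnegative.

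Suppose a sampled edge has slacks $s$ and $s'$ at the two ends, with $|\ell(s)-\ell(s')|\ge3$. Three consecutive points of $B$ lie between $s$ and $s'$. The middle one, $\beta_{k,i}$, lies strictly between them, at distance at least $2^k/(2q)$ from $s'$. Its term in $\psi$ departs from the tangent by

$$\frac{|s'-\beta_{k,i}|}{q2^k}\ge\frac1{2q^2}.$$

If there are $\nu_S$ such sampled edges, then

$$\Phi_{t'}\le g_{H_t}(z^{t'})-\lambda_j\Psi(z^{t'})\le\Phi_t-\frac{\lambda_j\,\nu_S}{2q^2pm}.$$

So $\Phi_t$ is nonincreasing within a phase, and (G2) gives

$$\nu(t,t')\le2q^2m\,(\Phi_t-\Phi_{t'})/\lambda_j+\eta.$$

During phase $j$ we have $\mathrm{OPT}\le\operatorname{Val}(H_t)\le\mathrm{OPT}+66\cdot2^{-j}U$. This follows from Lemma 2, or from (5) and (6) when $j=0$. By (8), $\Phi_t$ drops by at most $67\cdot2^{-j}U=O(L\lambda_j)$ during the phase.

The intervals that lie within single phases thus contribute $O(q^2L^2m)+T\eta=O(L^8m)$ in total. At most $L$ intervals meet more than one phase, and each contributes at most $m$. ∎

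### A.5 Proof of Lemma 4

Partition the block into $O(m/K^8)$ tiles, each with at most $K^4$ rows and $K^4$ columns. A tile meets $O(K^4\log M)$ ports.

**Insertion.** To *insert* an edge in round $t$, compute an estimate $\tilde s$ with $|\tilde s-s_e(z^t)|\le\rho$. If $\tilde s<4\rho$, report the edge in $V_t$ and drop it permanently. Otherwise, let $\sigma$ be the power of two with $2\sigma\le\tilde s<4\sigma$. Then

$$\sigma\ge2\rho,\qquad 1.5\sigma\le s_e(z^t)\le4.5\sigma. \tag{9}$$

The edges inserted with the same tile, round and $\sigma$ form a *group*, which we regard as a graph without isolated ports. This graph never changes. The *volume* of a set of its ports is the sum of their degrees in it, and is at most $2K^8=2^A$.

Each group keeps a partition of its ports, which starts as one part and is only refined. An edge is *live* in the group while its ends lie in the same part. In round 1 we insert all of $E\setminus H_1$.

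**Update.** In round $t$, consider each group created in a round $\tau<t$. Put $h_a=\pm(z^t_a-z^\tau_a)/c_a$, with the plus sign on row ports and the minus sign on column ports. Then

$$|s_e(z^t)-s_e(z^\tau)|=|h_a-h_b|\qquad\text{for }e=(a,b).$$

While the values of $h$ on some part span more than $\sigma$, split that part as follows. Let $\theta$ be a median of $h$ on the part, weighted by degree. After negating $h$ if necessary, some port of the part has $h_a>\theta+\sigma/2$. Put $\delta=\sigma/(2J)$ and

$$O_i=\{a\text{ in the part}:h_a>\theta+i\delta\},\qquad 0\le i\le J.$$

The set $O_J$ is nonempty, and $O_0$ has at most half the volume of the part. Since $(1+\frac1{4A})^J\ge2^A$, some $i\ge1$ satisfies

$$\operatorname{vol}(O_{i-1})\le\Big(1+\frac1{4A}\Big)\operatorname{vol}(O_i). \tag{10}$$

*Split off* $O_i$ as a new part. When all splitting is finished, reinsert the edges that stopped being live in this round.

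**Correctness.** After each round, every unreported edge of $E\setminus H_1$ is live in exactly one group. Its slack is at least $1.5\sigma-\sigma>0$. Every reported edge has slack below $5\rho$. So the sets $V_t$ are valid.

**Number of insertions.** Let $I$ be the total number of edges over all groups ever created. Whenever a port is split off, the volume of its part at least halves. This happens at most $A$ times per port and group, so the sets split off have total volume at most $2AI$.

When a split cuts a live edge $(a,b)$, call the cut *short* if $|h_a-h_b|\le\delta$, and *long* otherwise. In a short cut, one end of the edge lies in $O_{i-1}\setminus O_i$. By (10), there are at most $2AI/(4A)=I/2$ short cuts in total. Every insertion after round 1 follows a cut, so

$$I\le2m+2\cdot\#\{\text{long cuts}\}. \tag{11}$$

Consider a long cut in round $t$ of an edge inserted in round $\tau$. By (9), the slacks at these two times enclose an interval of length $\delta$ inside $[\sigma,5\sigma]\cap[\rho,2]$. Consecutive points of $B$ are at most $4\sigma/q$ apart there. So the level has changed by at least $q/(8J)-1>8L$.

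Since $T<2^{2L}$, the interval $[\tau,t]$ splits into at most $4L$ dyadic intervals $[i2^k,(i+1)2^k]$ with $0\le k<2L$. On one of them the level changes by at least 3. Charge the cut to that interval. Different cuts of the same edge come from time intervals with disjoint interiors, so they charge different dyadic intervals. A dyadic interval is therefore charged at most its value of $\nu$.

Applying Lemma 3 once for each $k$ bounds the number of long cuts by $O(L^9m)$. By (11), $I=O(L^9m)$, and the total volume split off is $O(L^{10}m)$.

**Work on ports.** Splitting uses only $h$ and the fixed degrees. Sort each part by $h$ and compute prefix sums of the degrees. All parts formed during the round are intervals of these orders, so one split takes $O(J)$ binary searches. A group thus costs $K^4\log^{O(1)}M$ per round. A tile has $O(TL)$ groups, so the total is

$$\frac m{K^8}\cdot T^2L\cdot K^4\log^{O(1)}M=\frac{m\log^{O(1)}M}{K^2}=o(m). \tag{12}$$

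**Work on edges.** Represent an edge by a record of $O(L)$ bits. It holds the names of its two ports within the tile, the bit $\hat x_e$, and $\omega_e/c_e$ rounded to a multiple of $\rho/4$. Together with the values $z^t_a/c_a$ of both ports, rounded in the same way, this determines a valid $\tilde s$. We create the records once, in $O(m)$ time, and pack $\Theta(\log M/L)$ of them into each word.

A *scan* reads a list of records, keeps $O(L)$ bits of state, and writes $O(1)$ records per record read. A table with $\sqrt M\,2^{O(L)}$ entries advances a scan by $\Theta(\log M/L)$ records in constant time. Scanning or copying $k$ records therefore costs $O(1+kL/\log M)$. Binary radix sort on an $O(L)$-bit key is stable and uses $O(L)$ scans, so it costs $O(L+kL^2/\log M)$. We need only $O(L)$ different scans, and their tables take $o(m)$ time to build.

Each group stores a packed adjacency list for each of its ports. In a round we do the following.

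1. In each group, concatenate the lists of the ports split off in this round. The result contains every newly cut edge.
2. Attach to each record the old and new part names and the rounded prices of its ends. For each end, do this by prepending one record per port, sorting by port, and copying the data in a scan.
3. Keep the newly cut edges, remove duplicates by sorting, and compute $\tilde s$ and $\sigma$ in a scan.
4. Unpack the reported edges. Collect the others over the whole tile, copy each once per end, and sort by $\sigma$ and port. A scan that counts runs then gives the degrees and adjacency lists of the new groups.

Each record collected in step 1 takes part in $O(1)$ sorts and scans, and $O(L^{10}m)$ records are collected overall. This costs $O(mL^{12}/\log M)$. The overheads per port and per list are covered by (12), and unpacking reported edges costs $O(m)$. ∎

### A.6 Run-time analysis and proof of Theorem 1

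**The flow solver.** By [3, Theorem 1.4], min-cost flow with $n'$ nodes, $m'$ arcs and integer data bounded by $M^{O(1)}$ is solved with high probability in $(m'+n'^{1.5})\log^{O(1)}M$ time. Integral optimal potentials are shortest-path distances in the residual graph, which take $(m'+n')\log^{O(1)}M$ expected time [16]. They certify optimality, so a failed run can be repeated.

Our uncapacitated arcs have nonnegative costs and can be given a large polynomial capacity for the solver. If needed, $\mu$ parallel arcs are separated by making $\mu$ copies of each node, joined by free arcs in both directions.

**Each round is one flow problem.** Each term of $-\lambda_j\Psi$ has the form $\kappa\min\{0,c_es_e(z)-\beta c_e\}$, with $\kappa>0$, $\beta\in B$ and $e=(a,b)\in S$. This is the dual contribution of one additional arc of capacity $\kappa$:

- if $\hat x_e=0$, the arc $a\to b$ of cost $\omega_e-\beta c_e$;
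- if $\hat x_e=1$, the arc $b\to a$ of cost $-\omega_e-\beta c_e$.

These costs are integers, since $c_e$ is a power of two larger than $qK^8$. The capacities have a common denominator of size $M^{O(1)}$. Multiplying all capacities and supplies by it leaves the optimal potentials unchanged. So one solver call gives $z^t$.

Frozen edges only shift the supplies at their ports, which we update in $O(1)$ time per reported edge. On $\mathcal G$, Lemma 3 bounds the number of arcs in any call by

$$O(M\log M)+|S|\,|B|+|H_1|+O(Tm/K^3)=O(mL/K^2).$$

There are $M\log^{O(1)}M$ nodes. All $T+2$ calls therefore take $m\log^{O(1)}M/K=o(m)$ expected time.

**Total time.** Rounding, sampling, computing $\hat X$, checking (2), selecting the heaviest edges and writing the mask take $O(m)$ time. By Lemma 4, an attempt on $\mathcal G$ takes $O(m+mL^{12}/\log M)$ expected time. By Markov's inequality, an attempt finishes within its budget with probability at least $1/2$ when $C$ is large. The expected number of attempts is then at most 2. Since $L^{12}=O(\log^{12}(1/\varepsilon)+\log M)$, the time bound follows.

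**Approximation.** Lemma 2 needs only the checked condition (2) and valid sets $V_t$. So every completed attempt produces a cover $X$ with $\omega(X)\le\mathrm{OPT}+33U/K$. The output $P$ consists of $X$ and the light entries, and is feasible.

The light entries weigh at most $U/K$ in total. Recall the cover $P_0=P^*\cap E$. The set $P_0\setminus X$ is pruned by $P^*$ and retained by $P$, so $w(P_0\setminus X)\le\Gamma$. By (1),

$$
\begin{aligned}
w(P)-W^*&\le\frac UK+w(X\setminus P_0)-w(P_0\setminus X)\\
&\le\frac UK+\omega(X)-\omega(P_0)+\frac4K\,w(P_0\setminus X)\\
&\le\frac{34U+4\Gamma}{K}\le\frac{72\,\Gamma}K\le\varepsilon\Gamma .
\end{aligned}
$$

This proves Theorem 1. ∎
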